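# Learning in Games with Nature's Moves and Arbitrary Bounded Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian players who learn about one another and about nature in an infinite game with perfect monitoring. Payoffs are arbitrary bounded measurable functions of the play, with no discounting or continuity. If the true distribution of play is absolutely continuous with respect to every player's belief, we construct a single strategy profile, including a common prior about nature, that merges with actual play and whose equilibrium error vanishes along almost every path. Neither the profile nor the time of convergence depends on the payoffs. The common prior can be taken to be the true law of nature if and only if, in the limit, no player has an experiment that distinguishes that law from her belief. This condition and absolute continuity are also necessary if learning is to lead to equilibrium for all payoffs. Finally, every $\varepsilon$-subjective equilibrium with $n$ players is $O(\sqrt{n\varepsilon})$-close to a Nash $O(\sqrt{n\varepsilon})$-equilibrium, and this order is sharp.

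## 1. Introduction

Suppose that several agents interact forever, and that each acts optimally against her own theory of the other agents and of nature. Equilibrium analysis gives them a single theory instead. In the case of nature, this is Harsanyi's doctrine [1]. Kalai and Lehrer [2, 3] showed that learning closes the gap in discounted repeated games: if the truth is absolutely continuous with respect to the beliefs, play eventually resembles that of an approximate Nash equilibrium. Leoni [4, Theorem 4] stated an extension to games with nature's moves and continuous payoffs.

We improve on these theorems in four ways.

1. *Continuity is removed.* All bounded Borel payoffs are allowed, including long-run averages. The time of convergence is the same for all payoffs under which the players are optimizing.
2. *One profile suffices.* The theorems of [2, 4] supply a new equilibrium for each history and each tolerance. Ours are all continuations of one profile. It merges with each player's belief under every strategy that she might use.
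3. *The hypotheses are necessary and sufficient.* We characterize the beliefs for which play approaches equilibrium under the true law of nature, for all such payoffs.
4. *The approximation has a sharp modulus.* Forecast errors of size $\varepsilon$ produce an equilibrium error of order at most $\sqrt{n\varepsilon}$, whatever the horizon, actions and payoffs.

The comparison with [4] needs some care. The proof there uses continuity for the product topology. Under that assumption, the part of the payoff still at stake after $t$ periods tends to zero along every path. For a fixed absolute tolerance, the actual strategies therefore eventually form an approximate equilibrium, whether or not anything is learned. This already gives the conclusion of [4] for such payoffs.

We use a more demanding criterion, which compares the gain from a deviation with what is still at stake. In discounted games it is the criterion of [2]. Two features of the statement in [4] fail under this criterion, and they also fail for discontinuous payoffs under an absolute tolerance. The equilibrium cannot always use the true law of nature, and it cannot always reproduce the play exactly. Section 5 gives counterexamples.

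The arguments of [3, 4] truncate the game, and answer a visible deviation by playing what the deviator expects. Without continuity there is no truncation. A player can then gain from a long run of actions, none of which is suspicious by itself. Our equilibrium works as follows:

1. the players keep track of the disagreement among their forecasts accumulated along the path;
2. each time it crosses one of a geometric sequence of thresholds, a statistical test names a suspect;
3. until the next threshold, everyone behaves as the suspect believes they will.

Large disagreements are rare, so an innocent player is rarely named when a mistake would be costly. The idea of following the deviator's beliefs comes from Kalai and Lehrer [3] and Fudenberg and Levine [5]. The test comes from Alon, Gunby, He, Shmaya and Solan [6].

The other convergence results that we know rely on discounting. Sandroni [7] gives necessary and sufficient conditions in discounted repeated games, for a weaker notion of closeness. Noguchi [8] and Norman [9] identify beliefs that permit learning despite the obstacles found by Foster and Young [10] and Nachbar [11]. Wyeth et al. [12] and Kang [13] treat players who sample from their posteriors, also in unknown games. Fudenberg and He [14] obtain Nash equilibrium from the steady states of patient populations. Levy [15] shows that rational learning need not approach *exact* equilibrium play even with discounting, so a positive tolerance is unavoidable.

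Section 2 sets out the model and Section 3 states the results. Section 4 reduces them to three propositions, which are proved in the Appendices. Section 5 shows what cannot be strengthened.

## 2. The Model

The set of players is $N=\{1,\dots,n\}$, and nature has index $0$. Each $j\in\{0,\dots,n\}$ has a nonempty, finite or countable set $\Sigma_j$ of actions. Nature's actions are called states. In each period $t=1,2,\dots$ the actions are chosen simultaneously and then observed by all.

Let $\Sigma=\prod_{j=0}^n\Sigma_j$. Let $H$ be the set of finite sequences in $\Sigma$, called histories, and let $|h|$ be the length of $h$. A *strategy* of $j$ is a map $p_j:H\to\Delta(\Sigma_j)$. A *profile* $p=(p_0,\dots,p_n)$ always includes a strategy for nature. We write $p(h)$ for the product distribution $\bigotimes_j p_j(h)$, and $(\sigma,p_{-i})$ for the profile in which $\sigma$ replaces $p_i$.

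### 2.1. Realized Play Paths

The set of paths $Z=\Sigma^{\infty}$ carries the product of the discrete topologies and its Borel $\sigma$-algebra. The first $t$ terms of $z=(z^1,z^2,\dots)$ form the history $z(t)$. A profile $p$ induces a probability measure $\mu_p$ on $Z$, with expectation $E_p$. Identifying a history with the set of paths that extend it, we have

$$\mu_p(\emptyset)=1,\qquad \mu_p(ha)=\mu_p(h)\prod_{j=0}^n p_j(h)(a_j). \tag{1}$$

The *induced profile* $p|h$ is given by $(p|h)_j(h')=p_j(hh')$. We use two pseudometrics on profiles:

$$d(p,q)=\sup_{A\text{ Borel}}|\mu_p(A)-\mu_q(A)|,\qquad d_i(p,q)=\sup_\sigma d\big((\sigma,p_{-i}),(\sigma,q_{-i})\big). \tag{2}$$

Thus $d_i(p,q)$ is small when no strategy of player $i$ lets her tell $p_{-i}$ from $q_{-i}$, even by observing forever. We write $d^h(p,q)=d(p|h,q|h)$ and $d_i^h(p,q)=d_i(p|h,q|h)$.

### 2.2. Beliefs

The true profile is $f=(\nu,f_1,\dots,f_n)$. The *belief* of player $i$ is a profile $f^i=(\nu^i,f^i_1,\dots,f^i_n)$ with $f^i_i=f_i$. As in [2, 4], this representation means that she regards the others' randomizations as independent. Both $\nu$ and $\nu^i$ may depend on all past actions.

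Throughout, we assume that Bayes' rule applies on the path of play:

$$\mu_f(h)>0\ \Longrightarrow\ \mu_{f^i}(h)>0\qquad(h\in H,\ i\in N). \tag{3}$$

The updated belief after such an $h$ is $f^i|h$. The notation $\mu\ll\mu'$ means that every $\mu'$-null set is $\mu$-null.

Let $\hat f^i$ be the profile $f^i$ with $\nu^i$ replaced by $\nu$, and put

$$\kappa_i(h)=d_i^h(f^i,\hat f^i). \tag{4}$$

This number measures how well the best experiment of player $i$ after $h$ separates $\nu^i$ from $\nu$, when the other players behave as she expects.

### 2.3. Payoffs

A *payoff vector* $u=(u^1,\dots,u^n)$ consists of bounded Borel functions $u^i:Z\to\mathbb R$. It *rationalizes the play* if, for every $i$, the strategy $f_i$ maximizes $E_{(\sigma,f^i_{-i})}u^i$ over all strategies $\sigma$.

The continuation payoff after $h$ is $u^i_h(z)=u^i(hz)$. The amount at stake after $h$ is

$$\omega^i(h)=\sup u^i_h-\inf u^i_h. \tag{5}$$

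### 2.4. Equilibrium Concepts

**Definition 1.** The profile $p$ *plays $\alpha$-like* $q$ *after* $h$ if $d^h(p,q)\le\alpha$. It is a *Nash $\alpha$-equilibrium after* $h$ if, for every $i\in N$ and every strategy $\sigma$ of player $i$,

$$E_{(\sigma,p_{-i})|h}\,u^i_h\le E_{p|h}\,u^i_h+\alpha\,\omega^i(h). \tag{6}$$

The component $p_0$ is the players' common prior about nature. The equilibrium is *objective* if $p_0=\nu$. We omit "after $h$" when $h$ is empty.

Since $\omega^i(h)\le\omega^i(\emptyset)$, inequality (6) also bounds the absolute gain from a deviation.

**Definition 2.** Given $u$, the beliefs form a *stochastic $\varepsilon$-subjective equilibrium* [4] if $u$ rationalizes the play and $d(f,f^i)\le\varepsilon$ for every $i$.

**Definition 3.** *Learning leads to objective equilibrium for $u$* if the following holds for $\mu_f$-almost every $z$ and every $\alpha>0$. For all sufficiently large $t$, some objective Nash $\alpha$-equilibrium after $z(t)$ plays $\alpha$-like $f$ after $z(t)$.

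In Definition 3 the equilibrium may depend on $u$, $\alpha$ and $z(t)$.

## 3. The Main Result

**Theorem 4.**

**(I)** *Suppose that $\mu_f\ll\mu_{f^i}$ for every $i$. For every $\eta\in(0,1)$ there is a profile $g$, with $d(g,f)\le\eta$ and $\mu_f\ll\mu_g$, that has the following property. For $\mu_f$-almost every $z$ and every $\alpha>0$ there is a time $T$ such that, for all $t\ge T$:*

1. *$g$ plays $\alpha$-like $f$ after $z(t)$;*
2. *$d_i^{z(t)}(g,f^i)\le\alpha$ for every $i$;*
3. *$g$ is a Nash $\alpha$-equilibrium after $z(t)$, simultaneously for all payoff vectors that rationalize the play.*

**(II)** *Suppose that every player has at least two actions. The following are equivalent.*

- *(a) For every $i$, $\mu_f\ll\mu_{f^i}$ and $\kappa_i(z(t))\to0$ for $\mu_f$-almost every $z$.*
- *(b) The conclusion of (I) holds with $g_0=\nu$.*
- *(c) Learning leads to objective equilibrium for every payoff vector that rationalizes the play.*
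- *(d) Learning leads to objective equilibrium for every continuous payoff vector that rationalizes the play.*

*The assumption of two actions is needed only for (d)$\Rightarrow$(a).*

Part (I) derives Harsanyi's doctrine from learning. The players eventually behave as if they had all started from the prior $g$, which itself satisfies absolute continuity. Part (II) says exactly when that prior can be correct about nature. In two common cases the condition on $\kappa_i$ is automatic.

**Corollary 5.** *Suppose that, for each $i$, either $\nu^i=\nu$ or both $\nu^i$ and $\nu$ depend only on past states. Then condition (a) is equivalent to $\mu_f\ll\mu_{f^i}$ for every $i$.*

In particular, in games without nature in which every player has at least two actions, absolute continuity is necessary and sufficient for learning to lead to equilibrium for all rationalizing payoffs.

The next theorem is the quantitative counterpart of Theorem 4. It replaces [4, Proposition 6], where the required accuracy depends on the beliefs and the payoffs. From now on $C=30000$; we have not tried to optimize this constant.

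**Theorem 6.** *Let $0<\varepsilon\le1$ and $\alpha=3C\sqrt{n\varepsilon}$. In every stochastic $\varepsilon$-subjective equilibrium, $f$ plays $\alpha$-like a Nash $\alpha$-equilibrium. It also plays $\alpha$-like an objective Nash $(\alpha+\max_i\kappa_i(\emptyset))$-equilibrium.*

*Conversely, let $n\ge3$ and $n\varepsilon\le1/4$. There is a stochastic $\varepsilon$-subjective equilibrium, with two actions per player and a single state, in which $f$ plays $\beta$-like no Nash $\beta$-equilibrium for any $\beta<\sqrt{n\varepsilon}/24$.*

## 4. Proof and Intermediary Results

The proof has three steps. We first combine beliefs that nearly agree on the path into one profile that nearly agrees with each of them under its holder's deviations. We then repeat this construction each time the forecasts reach a new level of accuracy. Finally, we turn any persistent error of belief into a payoff function for which convergence fails.

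In the first two propositions, the *targets* $c^1,\dots,c^n$ are either $f^1,\dots,f^n$ or $\hat f^1,\dots,\hat f^n$.

**Proposition 7.** *Let $\varepsilon>0$ and $\sum_i d(f,f^i)\le\varepsilon$. There is a profile $g$ such that*

$$d(g,f)\le C\sqrt\varepsilon,\qquad d_i(g,c^i)\le C\sqrt\varepsilon\quad(i\in N). \tag{7}$$

*If the targets are the $\hat f^i$, then $g_0=\nu$. Assumption (3) is not needed here.*

**Proposition 8.** *Let $\mu_f\ll\mu_{f^i}$ for every $i$, and let $\eta\in(0,1)$. There is a profile $g$ with $d(g,f)\le\eta$ and $\mu_f\ll\mu_g$ such that, $\mu_f$-almost surely,*

$$d^{z(t)}(g,f)\to0,\qquad d_i^{z(t)}(g,c^i)\to0\quad(i\in N). \tag{8}$$

*If the targets are the $\hat f^i$, then $g_0=\nu$.*

**Proposition 9.** *Suppose that player $i$ has at least two actions and that, with positive $\mu_f$-probability, $\max\{d^{z(t)}(f,f^i),\kappa_i(z(t))\}$ does not tend to zero. Then there is a continuous payoff vector that rationalizes the play and for which learning does not lead to objective equilibrium.*

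We also use the merging theorem and its converse.

**Theorem 10** (Blackwell and Dubins [16]; converse by Kalai and Lehrer [17]). *Let $p,q$ be profiles such that $\mu_p(h)>0$ implies $\mu_q(h)>0$. Then $\mu_p\ll\mu_q$ if and only if $d^{z(t)}(p,q)\to0$ for $\mu_p$-almost every $z$.*

The converse is short. If $\mu_q(A)=0$, merging gives $\mu_p(A\mid z(t))\to0$ almost surely under $\mu_p$. Taking expectations gives $\mu_p(A)=0$.

*Proof of Theorem 4.* Let $u$ rationalize the play and let $\mu_f(h)>0$. By (3), $\mu_{f^i}(h)>0$. Hence $f_i$ remains a best response to $f^i_{-i}$ after $h$, since an improvement after $h$ would be an improvement from the start. For every profile $g$ and strategy $\sigma$ it follows that

$$
\begin{aligned}
E_{(\sigma,g_{-i})|h}\,u^i_h
&\le E_{(\sigma,f^i_{-i})|h}\,u^i_h+d_i^h(g,f^i)\,\omega^i(h)\\
&\le E_{f^i|h}\,u^i_h+d_i^h(g,f^i)\,\omega^i(h)\\
&\le E_{g|h}\,u^i_h+\big[d_i^h(g,f^i)+d^h(g,f)+d^h(f,f^i)\big]\,\omega^i(h).
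\end{aligned} \tag{9}
$$

The bracket does not involve $u$.

For (I), apply Proposition 8 with targets $f^i$. By (8) and Theorem 10, all three terms of the bracket tend to zero along almost every path. This gives properties 1–3.

For (a)$\Rightarrow$(b), use the targets $\hat f^i$. Since

$$d_i^h(g,f^i)\le d_i^h(g,\hat f^i)+\kappa_i(h), \tag{10}$$

the same argument applies. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate. If (a) fails, then by (3) and Theorem 10 some player satisfies the hypothesis of Proposition 9, so (d) fails. $\square$

*Proof of Corollary 5.* If $\nu^i=\nu$, then $\kappa_i=0$. In the other case, (1) writes the probability of a history as the probability of its sequence of states times a factor that involves only the players' strategies. For a fixed sequence of states, this factor sums to one over the sequences of actions. So the law of the states does not depend on the players' strategies, and $\kappa_i(h)$ is the distance between the laws of the future states under $\nu$ and $\nu^i$.

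Absolute continuity passes to the marginals on sequences of states. Theorem 10, applied to these marginals, gives $\kappa_i(z(t))\to0$ almost surely. $\square$

*Proof of Theorem 6.* Apply Proposition 7 with $n\varepsilon$ in place of $\varepsilon$. With targets $f^i$, the bracket in (9) at the empty history is at most $2C\sqrt{n\varepsilon}+\varepsilon\le\alpha$. With targets $\hat f^i$, inequality (10) adds $\kappa_i(\emptyset)$. The converse is proved in Section 5.3. $\square$

## 5. Concluding Remarks

### 5.1. Beliefs about Nature

Absolute continuity alone does not lead to objective equilibrium. The reason is the lack of experimentation familiar from bandit problems [18, 19].

A single player may *wait* or *try* in each period. Nature draws *good* in a period that follows a try, and *bad* otherwise. Fix $\theta\in(0,1]$. The payoff is $0$ if she never tries. If she first tries in period $t$, it is $\theta^t$ when the next state is good and $-\theta^t$ when it is bad. She believes that nature always draws bad, so waiting forever is optimal, and she does so. Then $\mu_f=\mu_{f^1}$, and her belief does not depend on actions. The conclusion below is the same if her prior gives probability $1/3$ to the truth.

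After $t$ periods of waiting, $\omega^1=2\theta^{t+1}$. An objective profile that plays $\alpha$-like $f$ pays at most $\alpha\theta^{t+1}$, while trying at once pays $\theta^{t+1}$. So (6) forces $\alpha\ge1/3$ at every date. For $\theta<1$ the payoff is continuous. For $\theta=1$ the absolute gain does not vanish either.

### 5.2. Exact Realization

In Theorem 4, "plays $\alpha$-like" cannot be replaced by "plays $0$-like", even without nature.

Keep the payoff of Section 5.1, but let the answer come from a second player with a constant payoff and correct beliefs. He plays good just after the first try, and bad at all other times. Player 1 believes that his answer to the first try is a fair coin toss, and is otherwise correct. She is therefore indifferent among all her strategies. Let her try in period $t$ with probability $2^{-t-1}$. Then $\mu_f\le2\mu_{f^1}$, and with probability at least $1/2$ she never tries.

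After $t$ periods of waiting, consider a profile that plays $0$-like $f$. It pays her at most $2^{-t-1}\theta^{t+1}$. An immediate try has positive probability under $f$, so the profile must answer it with good. Trying at once thus gains at least $\theta^{t+1}/2$, and (6) forces $\alpha\ge1/4$.

### 5.3. Sharpness of the Modulus

We prove the converse in Theorem 6. The example builds on the use of two simultaneous rare actions in [6, Section 5].

Let $m=n-1$ and $\theta=\sqrt{\varepsilon/n}$, so that $n\theta\le1/2$. In period 1, each of the players $1,\dots,m$ volunteers with probability $\theta$. If exactly two volunteer, then in period 2 player $n$ awards a payoff of $1$ to one of them, by choosing the lower or the higher index. All other payoffs are $0$. Complete $f$ arbitrarily.

Each player $i\le m$ believes that, when she is one of the two, the award goes to the other. All other beliefs are correct. Every strategy has subjective payoff $0$, and $d(f,f^i)\le(m-1)\theta^2\le\varepsilon$. So this is a stochastic $\varepsilon$-subjective equilibrium.

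Let $g$ be a Nash $\beta$-equilibrium with $d(g,f)\le\beta$. Under $g$, let $\pi_k$ be the probability that only $k$ volunteers. Let $w_{ik}$ be the probability that $g_n$ rewards $i$ when exactly $i$ and $k$ have volunteered, so that $w_{ik}+w_{ki}=1$. By volunteering for sure, player $i$ gains $\sum_{k\ne i}\pi_kw_{ik}$, and this is at most $\beta$.

The same sum is the $\mu_g$-expectation of a function with values in $[0,1]$. It is therefore at least

$$\theta(1-\theta)^{m-1}\sum_{k\ne i}w_{ik}-\beta.$$

Some $i$ has $\sum_{k\ne i}w_{ik}\ge(m-1)/2$, and $(1-\theta)^{m-1}\ge1/2$. Hence

$$\beta\ge\frac{(n-2)\theta}{8}\ge\frac{n\theta}{24}=\frac{\sqrt{n\varepsilon}}{24}. \qquad\square$$

### 5.4. Approximate Optimization

With discontinuous payoffs, exact best responses may not exist. Suppose that, after $z(t)$, the strategy $f_i$ is optimal against $f^i_{-i}$ only up to $\beta_t(z)\,\omega^i(z(t))$, where $\beta_t\to0$ almost surely. This adds $\beta_t(z)$ to the bracket in (9). The same profile $g$ therefore still has a vanishing equilibrium error.

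## Appendices

A *stopping time* is a map $\tau:Z\to\{0,1,\dots,\infty\}$ such that the event $\{\tau=t\}$ depends only on $z(t)$. Its *stopping set* is $W=\{z(\tau(z)):\tau(z)<\infty\}$. For $V\subseteq W$ we write $\mu_p(V)=\sum_{h\in V}\mu_p(h)$, which is at most $1$. The history $z(t)$ is *before* $\tau$ if $t<\tau(z)$.

Events that depend on finitely many periods form an algebra generating the Borel sets. It therefore suffices to prove the inequalities between measures below on such events. Each lemma may be applied to the profiles induced by a history.

## A. Proof of Proposition 7

We need three lemmas. The first collects two standard facts about total variation.

**Lemma A.1.**

*(a) For every stopping set $W$, $\ \sum_{h\in W}\mu_p(h)\,d^h(p,q)\le2d(p,q)$.*

*(b) Let $0=\tau_0\le\tau_1\le\cdots$ be stopping times that tend to $\infty$ on every path, with stopping sets $W_k$. Say that $z(t)$ is in phase $k$ if $\tau_k(z)\le t<\tau_{k+1}(z)$. For $h\in W_k$, let $p^{k,h}$ and $q^{k,h}$ be profiles that agree with $p$ and $q$, respectively, at the histories of phase $k$ that equal or extend $h$. Then*

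$$d(p,q)\le\sum_k\sum_{h\in W_k}\mu_p(h)\,d^h(p^{k,h},q^{k,h}). \tag{A.1}$$

*Proof.* (a) Choose $A_h$ with $\mu_{p|h}(A_h)-\mu_{q|h}(A_h)=d^h(p,q)$. Then

$$\mu_p(h)d^h(p,q)=\big[\mu_p(hA_h)-\mu_q(hA_h)\big]+\big[\mu_q(h)-\mu_p(h)\big]\mu_{q|h}(A_h).$$

Each of the two terms sums over $W$ to at most $d(p,q)$.

(b) Let $r^k$ follow $p$ before $\tau_k$ and $q$ from then on. Both $r^k$ and $r^{k+1}$ follow $p$ before $\tau_k$, so

$$d(r^k,r^{k+1})\le\sum_{h\in W_k}\mu_p(h)\,d^h(r^k,r^{k+1}).$$

They also coincide from $\tau_{k+1}$ on. Hence $d^h(r^k,r^{k+1})$ is the distance between their laws of play after $h$, stopped at $\tau_{k+1}$. These are also the stopped laws of $q^{k,h}$ and $p^{k,h}$, so the distance is at most $d^h(p^{k,h},q^{k,h})$.

Finally, $r^0=q$, and for each $h$ we have $\mu_{r^k}(h)=\mu_p(h)$ for all large $k$. By Scheffé's lemma, $\mu_{r^k}(A)\to\mu_p(A)$ for every $A$ that depends on finitely many periods. Summing over $k$ gives (A.1). $\square$

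The second lemma relates $d$ to a sum of one-period discrepancies. It is a variant of the classical estimates by Hellinger processes [20, Chapter V], with Huber's loss function supplying a scale parameter. For $0<\delta\le1$ and $x,y\ge0$, put

$$\Gamma_\delta(x,y)=\max_{|s|\le1}\Big[s(y-x)-\tfrac12\delta s^2x\Big].$$

This function is continuous, positively homogeneous and subadditive in $(x,y)$, and nonincreasing in $\delta$. It satisfies

$$\max\{0,\ |y-x|-\delta x/2\}\le\Gamma_\delta(x,y)\le|y-x|. \tag{A.2}$$

For $x>0$ it equals $xG(y/x-1)$, where $G(r)=r^2/(2\delta)$ if $|r|\le\delta$ and $G(r)=|r|-\delta/2$ otherwise.

For distributions $P,Q$ on a countable set and for profiles $p,q$, define

$$D_\delta(P,Q)=\sum_a\Gamma_\delta(P(a),Q(a)),\qquad S_\delta(p,q)(z)=\sum_{t\ge0}D_\delta\big(p(z(t)),q(z(t))\big).$$

Passing to marginals does not increase $D_\delta$, by subadditivity. Adding a common independent factor does not change it, by homogeneity. This gives the following monotonicity property.

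**(M)** If the $j$th factors of two product distributions are both replaced by the same distribution, $D_\delta$ does not increase.

**Lemma A.2.** *For all profiles $p,q$ and Borel sets $A$,*

$$\mu_q(A)\le(1+\delta/2)\,\mu_p(A)+32\,E_pS_\delta(p,q). \tag{A.3}$$

*In particular, $d(p,q)\le\delta/2+32E_pS_\delta(p,q)$. Moreover,*

$$E_p\min\{S_\delta(p,q),\delta\}\le20\,d(p,q). \tag{A.4}$$

*Proof.* Let $R(v,r)=G(v+r)-G(v)-G'(v)r$. The derivative $G'(v)$ is $v/\delta$ truncated to $[-1,1]$. Hence $|G'(v+s)-G'(v)|$ is at most $2G'(|s|)$, and it is at least $G'(|s|)/2$ when $|v|\le\delta/2$. Integrating,

$$R(v,r)\le2G(r)\ \text{ for all }v,\qquad R(v,r)\ge G(r)/2\ \text{ for }|v|\le\delta/2. \tag{A.5}$$

Also, $G(r)$ increases with $|r|$ and $G(2r)\le4G(r)$.

For a history $h$, write $x_h=\mu_p(h)$, $y_h=\mu_q(h)$, $P=p(h)$ and $Q=q(h)$, and put

$$I(h)=\sum_a\Gamma_\delta(x_{ha},y_{ha})-\Gamma_\delta(x_h,y_h).$$

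Suppose that $x_h>0$ and let $L=y_h/x_h$. Since $P$ and $Q$ both have mass one,

$$\frac{I(h)}{x_h}=\sum_a\Big[\Gamma_\delta(P(a),LQ(a))-P(a)G(L-1)-G'(L-1)L\,(Q(a)-P(a))\Big].$$

When $P(a)>0$, the bracket equals $P(a)R(L-1,Lr_a)$ with $r_a=Q(a)/P(a)-1$. By (A.5) it is at most $8\Gamma_\delta(P(a),Q(a))$ if $L\le2$, and at least $\Gamma_\delta(P(a),Q(a))/8$ if $|L-1|\le\delta/2$. Both bounds extend to $P(a)=0$ by continuity. Thus

$$
\begin{aligned}
I(h)&\le8x_hD_\delta(P,Q)&&\text{if }y_h\le2x_h,\\
I(h)&\ge\tfrac18x_hD_\delta(P,Q)&&\text{if }|y_h-x_h|\le\delta x_h/2.
\end{aligned} \tag{A.6}
$$

These statements are trivial when $x_h=0$, since either condition then forces $y_h=0$.

Let $\rho$ be a stopping time, let $T$ be finite, and let $W$ be the stopping set of $\rho\wedge T$. As $\Gamma_\delta(1,1)=0$, telescoping gives

$$F:=\sum_{h\in W}\Gamma_\delta(x_h,y_h)=\sum_{h\text{ before }\rho\wedge T}I(h). \tag{A.7}$$

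For (A.3), let $\rho$ be the first time at which $y_h>2x_h$, and let $A$ depend on the first $T$ periods. By (A.6) and (A.7), $F\le8E_pS_\delta(p,q)$. If $h\in W$ has $y_h>2x_h$, then (A.2) gives $y_h\le4\Gamma_\delta(x_h,y_h)$. Every other $h\in W$ has length $T$ and satisfies $y_h\le(1+\delta/2)x_h+\Gamma_\delta(x_h,y_h)$. Summing over all histories of the first kind, and over those of the second kind that lie in $A$, gives $\mu_q(A)\le(1+\delta/2)\mu_p(A)+4F$.

For (A.4), let $\rho$ be the first time at which $|y_h-x_h|>\delta x_h/2$. We have

$$F\le\sum_{h\in W}|y_h-x_h|\le2d(p,q).$$

This gives $\mu_p(\rho\le T)\le4d(p,q)/\delta$. By (A.6) and (A.7), it also gives

$$E_p\sum_{t<\rho\wedge T}D_\delta\big(p(z(t)),q(z(t))\big)\le16\,d(p,q).$$

Let $T\to\infty$. Bound the minimum in (A.4) by $S_\delta$ where $\rho=\infty$, and by $\delta$ elsewhere. $\square$

The third lemma is a form of [6, Theorem 2.5], where the action sets are finite and the bound has an additional factor $\sqrt{n-1}$. We follow the minimax argument of that paper, with a different use of the Cauchy–Schwarz inequality.

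**Lemma A.3.** *For every profile $p$ and stopping set $W$, there is a map $B:W\to N$ such that, for every player $i$ and strategy $\sigma$,*

$$\mu_{(\sigma,p_{-i})}\big(\{h\in W:B(h)\ne i\}\big)\le2\sqrt{\mu_p(W)}. \tag{A.8}$$

*Proof.* The set $\Delta(N)^W$ is convex and compact in the product topology. On it define

$$\ell_{i,\sigma}(\beta)=\sum_{h\in W}\mu_{(\sigma,p_{-i})}(h)\,(1-\beta_i(h)).$$

These functions are affine, and they are continuous by dominated convergence.

Fix finitely many pairs $(i,\sigma)$, with nonnegative weights $\lambda_{i,\sigma}$ that sum to one. Put

$$y_i(h)=\sum_\sigma\lambda_{i,\sigma}\,\mu_{(\sigma,p_{-i})}(h),\qquad Y(h)=\sum_iy_i(h)-\max_iy_i(h).$$

If $\beta(h)$ is concentrated on a maximizing index for each $h$, then $\sum\lambda_{i,\sigma}\ell_{i,\sigma}(\beta)=\sum_{h\in W}Y(h)$.

Expand $Y(h)^2$ and bound each square $y_i(h)^2$ by $y_i(h)\max_ly_l(h)$. This shows that $Y(h)^2\le\sum_{i\ne l}y_i(h)y_l(h)$, where the sum is over ordered pairs. For $i\ne l$, the product formula (1) gives

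$$\mu_{(\sigma,p_{-i})}(h)\,\mu_{(\sigma',p_{-l})}(h)=\mu_p(h)\,\mu_{(\sigma,\sigma',p_{-\{i,l\}})}(h).$$

Hence $Y(h)^2\le\mu_p(h)M(h)$, where $M$ is a combination of probability measures with nonnegative weights of total at most one. By Cauchy–Schwarz, $\sum_{h\in W}Y(h)\le\sqrt{\mu_p(W)}$.

The weights were arbitrary. By the minimax theorem, some $\beta$ satisfies $\ell_{i,\sigma}(\beta)\le\sqrt{\mu_p(W)}$ for all pairs in the finite family. By compactness, some $\beta$ satisfies this for all pairs. Let $B(h)$ maximize $\beta_i(h)$ over $i$. If $B(h)\ne i$, then $1-\beta_i(h)\ge1/2$, and (A.8) follows. $\square$

We can now prove Proposition 7. If $\varepsilon\ge1$, take $g=f$. Otherwise choose $K\ge1$ with $4^{-K}\le\varepsilon$, and set $\delta_k=4^{k-K}$ for $k=0,\dots,K$.

*Step 1: the thresholds.* Put

$$\varphi_k(h)=\sum_{l\in N}D_{\delta_k}\big(f(h),f^l(h)\big),\qquad\Phi_k(z)=\sum_{t\ge0}\varphi_k(z(t)).$$

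Let $\tau_0=0$, and let $\tau_k=\infty$ for $k>K$. For $1\le k\le K$, let $\tau_k$ be the first $t$ such that $\sum_{s\le t}\varphi_k(z(s))>\delta_k$. These stopping times are nondecreasing in $k$, because $\varphi_k$ is nonincreasing and $\delta_k$ is increasing. Let $W_k$ be their stopping sets.

For $1\le k\le K$,

$$\sum_{s<\tau_k}\varphi_k(z(s))\le\min\{\Phi_k(z),\delta_k\},\qquad E_f\min\{\Phi_k,\delta_k\}\le20\varepsilon. \tag{A.9}$$

The first inequality holds by definition. The second follows by summing (A.4) over the players. In particular, $\mu_f(W_k)\le20\varepsilon/\delta_k$.

*Step 2: the profile.* We define $g$ phase by phase, for $k=0,\dots,K$. Suppose that it is defined before $\tau_k$. Let $g^k$ follow $g$ before $\tau_k$ and $f$ from then on. Apply Lemma A.3 to $g^k$ and $W_k$ to obtain $B_k$. In the phase $k$ that starts at $h\in W_k$, let $g$ follow $c^{B_k(h)}$.

At every history $g$ agrees with some target. So $g_0=\nu$ when the targets are the $\hat f^i$.

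*Step 3: mistakes are rare.* By (M) and (A.9), $E_fS_1(f,g^K)\le20\varepsilon$. For $1\le k\le K$, inequality (A.3) with $\delta=1$ gives

$$\mu_g(W_k)=\mu_{g^K}(W_k)\le\frac{30\varepsilon}{\delta_k}+640\varepsilon\le\frac{670\,\varepsilon}{\delta_k}.$$

The last bound also holds for $k=0$, because $\delta_0\le\varepsilon$.

Probabilities of histories in $W_k$ depend only on behavior before $\tau_k$, where $g$ and $g^k$ agree. Using $\mu_g(W_k)\le\sqrt{\mu_g(W_k)}$ and Lemma A.3, we obtain, for all $k\le K$, $i$ and $\sigma$,

$$\mu_g(W_k)\le26\sqrt{\varepsilon/\delta_k},\qquad\mu_{(\sigma,g_{-i})}\big(\{h\in W_k:B_k(h)\ne i\}\big)\le52\sqrt{\varepsilon/\delta_k}. \tag{A.10}$$

*Step 4: the cost of a mistake.* Let $e^{k,l}$ follow $c^l$ before $\tau_{k+1}$ and $f$ from then on. Let $k<K$ and $h\in W_k$. By (M) and (A.9),

$$S_{\delta_{k+1}}(f|h,\ e^{k,l}|h)\le\delta_{k+1}\quad\text{on every path.}$$

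By (M), this remains true when player $i$'s strategy is replaced by $\sigma$ in both profiles. Since $33\delta_{k+1}=132\delta_k$, Lemma A.2 gives

$$d^h(f,e^{k,l})\le132\delta_k,\qquad d_i^h(f,e^{k,l})\le132\delta_k\qquad(i,l\in N). \tag{A.11}$$

For $k=K$ these inequalities are trivial.

*Step 5: summation.* Apply Lemma A.1(b) to $p=(\sigma,g_{-i})$ and $q=(\sigma,c^i_{-i})$, with

$$p^{k,h}=\big(\sigma,e^{k,B_k(h)}_{-i}\big),\qquad q^{k,h}=\big(\sigma,e^{k,i}_{-i}\big).$$

Their distance after $h$ is zero if $B_k(h)=i$. Otherwise it is at most $264\delta_k$, by (A.11). Since $\sum_k\sqrt{\delta_k}\le2$, inequality (A.10) gives

$$d_i(g,c^i)\le\sum_{k=0}^K52\sqrt{\varepsilon/\delta_k}\cdot264\,\delta_k\le27456\sqrt\varepsilon.$$

Similarly, take $p=g$, $q=f$, $p^{k,h}=e^{k,B_k(h)}$ and $q^{k,h}=f$. Then

$$d(g,f)\le\sum_{k=0}^K26\sqrt{\varepsilon/\delta_k}\cdot132\,\delta_k\le6864\sqrt\varepsilon.$$

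This proves (7). $\square$

## B. Proof of Proposition 8

For $m\ge1$, define $\varepsilon_m$ by $C\sqrt{\varepsilon_m}=\eta2^{-m-1}$. Let $T_0=0$, and let $T_m$ be the first $t>T_{m-1}$ at which $\sum_id^{z(t)}(f,f^i)\le\varepsilon_m$. Then $T_m\ge m$. By Theorem 10, every $T_m$ is finite $\mu_f$-almost surely. Let $W_m$ be its stopping set.

Define a profile $g'$ as follows. Before $T_1$ it follows $f$. From $h\in W_m$ until $T_{m+1}$, it follows the profile that Proposition 7 gives for the profiles induced by $h$, with $\varepsilon=\varepsilon_m$. By Lemma A.1(b), the errors of the successive phases add up, also when a fixed $\sigma$ replaces player $i$'s strategy. Hence $d(g',f)\le\eta/2$, and for $m\ge1$ and $h\in W_m$,

$$d^h(g',f)\le\eta2^{-m},\qquad d_i^h(g',c^i)\le\eta2^{-m}.$$

Now put

$$g_j(h)=(1-\lambda_{|h|})\,g'_j(h)+\lambda_{|h|}\,f_j(h),\qquad\lambda_t=\frac{\eta\,2^{-t-2}}{n+1}.$$

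If $g'_0=\nu$, then $g_0=\nu$. Coupling $g$ and $g'$ period by period shows that $d^h(g,g')$ and $d_i^h(g,g')$ are at most $\eta2^{-|h|-1}$. Thus $d(g,f)\le\eta$, and

$$d^h(g,f)\le2^{1-m},\qquad d_i^h(g,c^i)\le2^{1-m}\qquad(m\ge1,\ h\in W_m). \tag{B.1}$$

It remains to pass from the times $T_m$ to all large times. Fix $i$, $\gamma>0$ and $h\in W_m$. Let $V$ be the set of first histories $h'$, from $h$ on, at which $d_i^{h'}(g,c^i)>\gamma$. Let $\sigma$ follow $g_i$ until $V$ is reached. After each $h'\in V$, let it follow a strategy that witnesses this strict inequality.

Apply Lemma A.1(a) after $h$ to $(\sigma,g_{-i})$ and $(\sigma,c^i_{-i})$. By (B.1), the probability of reaching $V$ from $h$ under $g$ is at most $2^{2-m}/\gamma$. By (B.1) again, the probability under $f$ is at most $2^{2-m}/\gamma+2^{1-m}$. Averaging over $h\in W_m$ gives

$$\mu_f\Big(\limsup_td_i^{z(t)}(g,c^i)>\gamma\Big)\le2^{2-m}/\gamma+2^{1-m}.$$

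Since $m$ and $\gamma$ are arbitrary, the second limit in (8) follows. The first is proved in the same way, by applying Lemma A.1(a) directly to $g$ and $f$.

Finally, $\mu_f(h)>0$ implies $\mu_g(h)>0$, because every $\lambda_t$ is positive. Theorem 10 now gives $\mu_f\ll\mu_g$. $\square$

## C. Proof of Proposition 9

We offer player $i$ a sequence of bets that are fair in her own view, whatever she does. Miller and Sanchirico [21] also derive bets from persistent disagreement, in their proof of merging. Here the bets must remain fair under every deviation, and no behavior of the other players may remove her gain from deviating.

For $\eta\in(0,1)$, write $b(\eta)=\eta^2/10^5$. A *bet* is a function $Z\to[-1,1]$ that depends on finitely many periods.

**Lemma C.1.** *Let $p$ and $q$ differ only in components $j\in J\subseteq\{0,\dots,n\}$, and let $d(p,q)>\eta$. There is a bet $v$ such that $E_pv\le-b(\eta)$, and $E_rv=0$ for every profile $r$ with $r_j=q_j$ for all $j\in J$.*

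*Proof.* Let $P_h$ and $Q_h$ be the marginals of $p(h)$ and $q(h)$ on the components in $J$. With $0/0=0$, put

$$\psi_h=\frac{Q_h-P_h}{Q_h+P_h},\qquad\xi_h=\psi_h-E_{Q_h}\psi_h,\qquad\chi(h)=\sum_a\frac{(Q_h(a)-P_h(a))^2}{Q_h(a)+P_h(a)}.$$

Then $|\xi_h|\le2$. Under $Q_h$, the mean of $\xi_h$ is zero. Under $P_h$, its mean is $-\chi(h)$ and its variance is at most $E_{P_h}\psi_h^2\le\chi(h)$.

We also have

$$D_\delta(p(h),q(h))=D_\delta(P_h,Q_h)\le2\chi(h)/\delta. \tag{C.1}$$

To see this, use $\Gamma_\delta(x,y)\le(y-x)^2/(2\delta x)$ when $x>0$ and $y\le3x$. When $y>3x$, use $\Gamma_\delta(x,y)\le y-x\le2(y-x)^2/(x+y)$.

Let $M_t=\sum_{s<t}\xi_{z(s)}(z^{s+1}_J)$, and let $\rho$ be the first $t$ with $|M_t|>1$. For finite $T$, the function $v=M_{\rho\wedge T}/3$ is a bet. Under each profile $r$ in the statement, $M$ is a martingale, so $E_rv=0$. Under $p$,

$$E_pv=-m_T/3,\qquad\text{where }m_T=E_p\sum_{s<\rho\wedge T}\chi(z(s)).$$

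Put $\delta=\eta/132$. Since $\delta^2/3\ge b(\eta)$, it suffices to find $T$ with $m_T>\delta^2$.

Suppose there is none. Under $p$, the martingale part of $M_{\rho\wedge T}$ has second moment at most $m_T$, and the drift has expected absolute value $m_T$. So $E_p|M_{\rho\wedge T}|\le\delta+\delta^2$ for all $T$, and $\mu_p(\rho<\infty)\le2\delta$.

Let $q'$ follow $q$ before $\rho$ and $p$ from then on. By (C.1) and Lemma A.2, $d(p,q')\le65\delta$. Therefore $d(q',q)\le\mu_{q'}(\rho<\infty)\le67\delta$. This gives $d(p,q)\le132\delta=\eta$, a contradiction. $\square$

Fix the player $i$ of Proposition 9. Call $h$ *bad* if $\max\{d^h(f,f^i),\kappa_i(h)\}>\eta$. By hypothesis, we can choose $\eta\in(0,1)$ so that, with positive $\mu_f$-probability, infinitely many $z(t)$ are bad.

**Lemma C.2.** *There is a constant $\gamma\in(0,1)$ such that every bad history $h$ has a bet $v_h$ and a strategy $\sigma^h$ of player $i$ with the following properties:*

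- *(i) $E_{(\sigma,f^i_{-i})|h}\,v_h=0$ for every strategy $\sigma$;*
- *(ii) $E_{(\sigma^h,p_{-i})|h}\,v_h\ge E_{f|h}\,v_h+\gamma$ for every profile $p$ with $p_0=\nu$.*

*Proof.* We work in the game after $h$ and omit "$|h$". Let $\eta'=b(\eta)/8<\eta$, and put $\gamma=\min\{b(\eta')/2,\ b(\eta)/4\}$.

*Case 1: $d^h(f,f^i)>\eta'$.* Apply Lemma C.1 to $f$ and $f^i$, with $J=\{0,\dots,n\}\setminus\{i\}$. The resulting bet $v$ satisfies (i) and $E_fv\le-b(\eta')$. Split $\Sigma_i$ into two nonempty sets. For one of them, say $A$, the bet

$$v_h(z)=v(z)\,\mathbf 1\{z^1_i\in A\}$$

has $E_fv_h\le-b(\eta')/2$.

Property (i) holds for $v_h$ whenever the first action of $\sigma$ is pure, since the indicator is then almost surely constant. By averaging over the first action, it holds for every $\sigma$. If $\sigma^h$ starts with an action outside $A$, it earns $0$ whatever the others do. This gives (ii).

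*Case 2: $d^h(f,f^i)\le\eta'$.* Then $\kappa_i(h)>\eta$. Choose $\bar\sigma$ such that

$$d\big((\bar\sigma,f^i_{-i}),(\bar\sigma,\hat f^i_{-i})\big)>\eta.$$

Apply Lemma C.1 to this pair with $J=\{0\}$. We obtain a bet $v$, depending on $T$ periods, whose mean is at most $-b(\eta)$ under $(\bar\sigma,f^i_{-i})$. Its mean is zero under every profile in which nature follows $\nu$.

Work backward from period $T$, replacing each randomization of $\bar\sigma$ by an action whose conditional expected value is no larger than the average. This gives a pure strategy $\sigma^h$ with $E_{(\sigma^h,f^i_{-i})}v\le-b(\eta)$. Let $V(h')$ be the expected value of $v$ when play starts with $h'$ and continues according to $(\sigma^h,f^i_{-i})$. Thus $V(\emptyset)\le-b(\eta)$.

Define $w(z)=V(z(t))$ if player $i$ first departs from $\sigma^h$ in period $t+1\le T$. If she does not depart in the first $T$ periods, let $w(z)=v(z)$.

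Consider a history $h'$ with $|h'|\le T$ along which she has followed $\sigma^h$. Against $f^i_{-i}$, every continuation strategy gives $w$ the expected value $V(h')$. This follows by backward induction: departing pays $V(h')$, and conforming pays the expected value of $V$ one period later, which is again $V(h')$. Hence

$$v_h=\tfrac12\big(w-V(\emptyset)\big)$$

is a bet that satisfies (i).

Under $(\sigma^h,p_{-i})$ with $p_0=\nu$, we have $w=v$ almost surely. The mean of $v_h$ is then $-V(\emptyset)/2\ge b(\eta)/2$. On the other hand, (i) gives $E_{f^i}v_h=0$, so $E_fv_h\le2\eta'=b(\eta)/4$. This proves (ii). $\square$

We now assemble the payoff. Let $v_h$ depend on $T_h\ge1$ periods. Define a set $H^*$ of histories by induction on length: $h\in H^*$ if $h$ is bad and $|h'|+T_{h'}\le|h|$ for every proper prefix $h'$ of $h$ that lies in $H^*$. A path with infinitely many bad prefixes has infinitely many prefixes in $H^*$.

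Put $\theta=\gamma/8$ and

$$u^i(z)=\sum_{t:\ z(t)\in H^*}\theta^t\,v_{z(t)}(z^{t+1},z^{t+2},\dots). \tag{C.2}$$

Give the other players constant payoffs. The term of index $t$, taken to be zero when $z(t)\notin H^*$, is locally constant in $z$ and bounded by $\theta^t$. So $u^i$ is bounded and continuous. By (i), every strategy of player $i$ has subjective expected payoff zero. Hence $u$ rationalizes the play.

Let $h\in H^*$. All earlier bets are settled by $h$, so

$$u^i_h=\text{constant}+\theta^{|h|}(v_h+r_h),\qquad|r_h|\le2\theta.$$

In particular, $\omega^i(h)\le4\theta^{|h|}$.

Suppose that $p$ is an objective Nash $\alpha$-equilibrium after $h$ that plays $\alpha$-like $f$ after $h$. Then $E_{p|h}v_h\le E_{f|h}v_h+2\alpha$. By (ii), the deviation $\sigma^h$ gains at least

$$\theta^{|h|}(\gamma-2\alpha-4\theta)=\theta^{|h|}(\gamma/2-2\alpha).$$

By (6), the gain is at most $4\alpha\theta^{|h|}$. Therefore $\alpha\ge\gamma/12$.

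With positive $\mu_f$-probability, the play meets $H^*$ infinitely often. So learning does not lead to objective equilibrium for $u$. $\square$

## References

[1] J. C. Harsanyi, "Games with incomplete information played by 'Bayesian' players. I. The basic model," *Management Science*, vol. 14, pp. 159–182, 1967.

[2] E. Kalai and E. Lehrer, "Rational learning leads to Nash equilibrium," *Econometrica*, vol. 61, pp. 1019–1045, 1993.

[3] E. Kalai and E. Lehrer, "Subjective equilibrium in repeated games," *Econometrica*, vol. 61, pp. 1231–1240, 1993.

[4] P. L. Leoni, "Learning in general games with nature's moves," research article, published 19 January 2014.

[5] D. Fudenberg and D. K. Levine, "Self-confirming equilibrium," *Econometrica*, vol. 61, pp. 523–545, 1993.

[6] N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan, "Identifying the deviator," arXiv:2203.03744, 2022.

[7] A. Sandroni, "Necessary and sufficient conditions for convergence to Nash equilibrium: the almost absolute continuity hypothesis," *Games and Economic Behavior*, vol. 22, pp. 121–147, 1998.

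[8] Y. Noguchi, "Bayesian learning, smooth approximate optimal behavior, and convergence to ε-Nash equilibrium," *Econometrica*, vol. 83, pp. 353–373, 2015.

[9] T. W. L. Norman, "The possibility of Bayesian learning in repeated games," *Games and Economic Behavior*, vol. 136, pp. 142–152, 2022.

[10] D. P. Foster and H. P. Young, "On the impossibility of predicting the behavior of rational agents," *Proceedings of the National Academy of Sciences*, vol. 98, pp. 12848–12853, 2001.

[11] J. H. Nachbar, "Beliefs in repeated games," *Econometrica*, vol. 73, pp. 459–480, 2005.

[12] C. Wyeth, M. Hutter, J. Leike, and J. Taylor, "Limit-computable grains of truth for arbitrary computable extensive-form (un)known games," arXiv:2508.16245, 2025.

[13] E. H. Kang, "Reasonably reasoning AI agents can avoid game-theoretic failures in zero-shot, provably," arXiv:2603.18563, 2026.

[14] D. Fudenberg and K. He, "Patient learning in endogenous environments," arXiv:2611.37896, 2026.

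[15] Y. J. Levy, "Limits to rational learning," *Journal of Economic Theory*, vol. 160, pp. 1–23, 2015.

[16] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *Annals of Mathematical Statistics*, vol. 33, pp. 882–886, 1962.

[17] E. Kalai and E. Lehrer, "Weak and strong merging of opinions," *Journal of Mathematical Economics*, vol. 23, pp. 73–86, 1994.

[18] M. Rothschild, "A two-armed bandit theory of market pricing," *Journal of Economic Theory*, vol. 9, pp. 185–202, 1974.

[19] E. Kalai and E. Lehrer, "Subjective games and equilibria," *Games and Economic Behavior*, vol. 8, pp. 123–163, 1995.

[20] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd edition, Springer, Berlin, 2003.

[21] R. I. Miller and C. W. Sanchirico, "The role of absolute continuity in 'merging of opinions' and 'rational learning'," *Games and Economic Behavior*, vol. 29, pp. 170–190, 1999.
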